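\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\os}{\varnothing}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\df}[1]{\textit{#1}}
\DeclareMathOperator*{\argmax}{argmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Combinatorial demand, one item at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the Chambers--Echenique
characterization of quasilinear combinatorial demand. The valuation is
built by induction on the number of items, without cyclic monotonicity
or the Saks--Yu theorem.
\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the characterization of combinatorial demand
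due to \citet{CE}. A buyer faces positive prices for finitely many
indivisible items, and buys nothing when all prices are high. At each
price vector we observe the packages that she is willing to choose.
Chambers and Echenique show that these are the optimal packages of some
quasilinear utility exactly when demand is upper hemicontinuous and
obeys the law of demand.

The difficulty is that the law of demand compares only two
observations at a time, while a valuation has to fit all of them.
Chambers and Echenique overcome it with the theorem of \citet{saks}: on
a convex domain, a monotone function with finite range is cyclically
monotone. They extend this from selections to the whole demand
correspondence, construct a valuation in the manner of
\citet{rockafellar} and \citet{rochet}, and use continuity to exclude
optimal packages that are not demanded.

The Saks--Yu theorem, which has precursors in \citet{lavi} and
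\citet{gui}, has been reproved several times. \citet{archer} show that
line integrals vanish around small loops, and then pass from small
loops to large ones. \citet{frongillo} use a characterization of power
diagrams, and \citet{kushnir} use homology and the nerve theorem. See
also \citet{ashlagi} and \citet{vohra}. Any of these arguments supplies
the first step of the proof of Chambers and Echenique, after which the
other steps remain.

The proof given here needs no cycles, line integrals, or polyhedral
geometry. Single out an item $x$. The demanded packages that omit $x$
define a demand for the other items, and so do those that contain $x$.
Both inherit the law of demand, so by induction both have valuations.
Adding three inequalities shows that the price at which the buyer gives
up $x$ is, up to a constant, the difference between the two indirect
utilities. The two valuations therefore fit together. This is
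Lemma~\ref{lem:induction}, which takes the place of the Saks--Yu
theorem, its extension to correspondences, and the Rockafellar--Rochet
construction. It relies on packages being zero--one vectors and on
prices varying independently of each other; we do not obtain the
Saks--Yu theorem for general convex domains.

The induction appears to be new, although its ingredients are familiar.
Threshold prices are basic to one-parameter mechanism design
\citep{myerson}. Restricting a monotone rule to a subset of the items is
a common step in the study of truthful scheduling
\citep[Lemma~3]{CKK}. The price perturbation in Lemma~\ref{lem:exact}
is also standard in that literature, where it goes back to
\citet{nisan}, and Chambers and Echenique use a related one for the same
purpose as ours. Lemma~\ref{lem:constant} is a form of the telescoping
argument behind payoff equivalence, the fact that subgradients determine
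a convex function up to a constant (see
\citealp[Theorem~24.9]{rockafellar}, and \citealp{krishna}). No result
from these works is assumed below.

The last section shows that the same lemmas give, in a few lines, the
two further results of Chambers and Echenique, on concavity and on
identification.

\section{Results}

The three results in this section are due to \citet{CE}. Our
contribution is their proofs.

\subsection{Notation}

The set $X$ of items is finite. A \df{package} is a subset of $X$, and
$S_X$ denotes the family of nonempty sets of packages. In sums and inner
products a package $A$ stands for its indicator vector $1_A$, so that
$\ip{p,A}=\sum_{y\in A}p_y$.

A \df{valuation} is a function $v:2^X\to\R$. The \df{payoff} of $A$ at
prices $p$ is $v(A)-\ip{p,A}$. The indirect utility and the set of
optimal packages are
\[
u_v(p)=\max_{A\subseteq X}\,\{v(A)-\ip{p,A}\},\qquad
D_v(p)=\argmax_{A\subseteq X}\,\{v(A)-\ip{p,A}\}.
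\]
A package that is optimal at $p$ can still be bought at $p'$, so
\begin{equation}\label{eq:envelope}
u_v(p)-u_v(p')\leq\ip{p'-p,A}\qquad\text{whenever }A\in D_v(p).
\end{equation}

\subsection{Rationalizable demand}

Call $D:\R^X_{++}\to S_X$ a \df{demand function} if, for some
$\bar p\in\R^X_{++}$, we have $D(p)=\{\os\}$ whenever $p\geq\bar p$. We
say that a map $D:\R^X_{++}\to S_X$
\begin{itemize}
\item is \df{quasilinear rationalizable} if $D=D_v$ on $\R^X_{++}$ for
  some valuation $v$, which is then said to \df{rationalize} $D$;
\item obeys the \df{law of demand} if $\ip{p-p',A-A'}\leq0$ whenever
  $A\in D(p)$ and $A'\in D(p')$;
\item is \df{upper hemicontinuous} if every $p\in\R^X_{++}$ satisfies
  $D(p')\subseteq D(p)$ for all $p'$ close enough to $p$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $D$ be a demand function. Then $D$ is quasilinear rationalizable if
and only if it obeys the law of demand and is upper hemicontinuous.
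\end{theorem}

\begin{corollary}\label{cor:concave}
A quasilinear rationalizable demand function is rationalized by
$A\mapsto g(1_A)$ for some nondecreasing concave $g:\R^X_+\to\R$.
\end{corollary}

\subsection{Identification}

A valuation is \df{monotone} if $A\subseteq B$ implies $v(A)\leq v(B)$.

\begin{theorem}\label{thm:identify}
A quasilinear rationalizable demand function is rationalized by exactly
one monotone valuation $v$ with $v(\os)=0$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:necessity}
For every valuation $v$, the map $D_v$ obeys the law of demand and is
upper hemicontinuous.
\end{lemma}

\begin{proof}
Let $A\in D_v(p)$ and $A'\in D_v(p')$. Two applications of
\eqref{eq:envelope} give
\[
\ip{p'-p,A'}\leq u_v(p)-u_v(p')\leq\ip{p'-p,A},
\]
and hence the law of demand. Each of the finitely many packages outside
$D_v(p)$ is strictly worse than $A$ at $p$, and remains so near $p$.
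This gives upper hemicontinuity.
\end{proof}

For the converse, the next lemma shows that it is enough to make every
demanded package optimal. This is the only use of upper hemicontinuity.

\begin{lemma}\label{lem:exact}
If $D:\R^X_{++}\to S_X$ is upper hemicontinuous and
$D(p)\subseteq D_v(p)$ for all $p\in\R^X_{++}$, then $v$ rationalizes
$D$.
\end{lemma}

\begin{proof}
Let $B\in D_v(p)$. Obtain $p'$ from $p$ by lowering the price of each
item in $B$ by $\ep>0$, and raising every other price by $\ep$. Take
$\ep$ so small that $p'\in\R^X_{++}$ and $D(p')\subseteq D(p)$. The
payoff advantage of $B$ over a package $A$ grows by
$\ep\,|A\mathbin{\triangle}B|$, so $D_v(p')=\{B\}$. Since $D(p')$ is a
nonempty subset of $D_v(p')$, we get $B\in D(p')\subseteq D(p)$.
\end{proof}

\begin{lemma}\label{lem:constant}
Let $Y$ be finite, and let $h:\R^Y_{++}\to\R$ and $F:\R^Y_{++}\to\R^Y$
satisfy $h(q)-h(r)\leq\ip{r-q,F(q)-F(r)}$ for all $q$ and $r$. Then $h$
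is constant.
\end{lemma}

\begin{proof}
Cut the segment from $q$ to $r$ into $n$ equal steps, and add the
inequalities for these steps. Both sides telescope, leaving
\[
h(q)-h(r)\leq\tfrac1n\ip{r-q,F(q)-F(r)}.
\]
Let $n\to\infty$ to get $h(q)\leq h(r)$, and then exchange $q$ and $r$.
\end{proof}

We can now construct the valuation.

\begin{lemma}\label{lem:induction}
Let $D:\R^X_{++}\to S_X$ obey the law of demand, and suppose that there
is $M\geq0$ such that
\begin{equation}\label{eq:bound}
p_y\leq M\qquad\text{whenever }y\in A\in D(p).
\end{equation}
Then some valuation $v$ satisfies $D(p)\subseteq D_v(p)$ for all
$p\in\R^X_{++}$.
\end{lemma}

\begin{proof}
We use induction on $|X|$. If $X=\os$, there is only one package and
any $v$ will do. Otherwise fix $x\in X$ and let $Y=X\setminus\{x\}$.
Write price vectors as $(q,s)$, where $q\in\R^Y_{++}$ and $s$ is the
price of $x$.

\medskip\noindent\textit{Step 1: a threshold price for $x$.}
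We first enlarge $D$, allowing $s=0$. For each $q$ and $A$, replace the
set $\{s:A\in D(q,s)\}$ by its closure in $[0,\infty)$. The law of
demand and \eqref{eq:bound} pass to limits, and $D(q,0)$ is nonempty
because there are finitely many packages. Next, for each $A\in D(q,0)$,
put $A\cup\{x\}$ in $D(q,0)$ as well. This preserves \eqref{eq:bound}.
It also preserves the law of demand: the expression $\ip{p-p',A-A'}$ is
symmetric in $(p,A)$ and $(p',A')$, and when $p_x=0$, adding $x$ to $A$
changes it by $0$ or by $-p'_x\leq0$. From now on $D$ denotes the
enlarged map.

Fix $q$. Consider the set of $s$ at which some package in $D(q,s)$
contains $x$, and the set of $s$ at which some package in $D(q,s)$ omits
$x$. These sets are closed and cover $[0,\infty)$. The first contains
$0$ and the second contains $M+1$. As $[0,\infty)$ is connected, they
have a common point $t(q)$. So we may choose $A_q,B_q\subseteq Y$ with
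\begin{equation}\label{eq:tie}
A_q\cup\{x\}\in D(q,t(q))\qquad\text{and}\qquad B_q\in D(q,t(q)).
\end{equation}

\medskip\noindent\textit{Step 2: valuations without and with $x$.}
For $q\in\R^Y_{++}$, let
\begin{align*}
D_0(q)&=\{B\subseteq Y: B\in D(q,s)\text{ for some }s\geq0\},\\
D_1(q)&=\{A\subseteq Y: A\cup\{x\}\in D(q,s)\text{ for some }s\geq0\}.
\end{align*}
These sets are nonempty, since $B_q\in D_0(q)$ and $A_q\in D_1(q)$. Both
maps inherit \eqref{eq:bound}. They also inherit the law of demand,
because the price of $x$ drops out of the inequality when two packages
both omit $x$ or both contain it. By induction there are valuations
$v_0,v_1:2^Y\to\R$ with $D_i(q)\subseteq D_{v_i}(q)$ for $i=0,1$ and all
$q$. Let $u_0$ and $u_1$ be their indirect utilities.

For all $q,r\in\R^Y_{++}$ we have
\begin{align*}
t(q)-t(r)&\leq\ip{r-q,\,A_q-B_r},\\
u_0(q)-u_0(r)&\leq\ip{r-q,\,B_q},\\
u_1(r)-u_1(q)&\leq\ip{r-q,\,-A_r}.
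\end{align*}
The first line is the law of demand for $A_q\cup\{x\}\in D(q,t(q))$ and
$B_r\in D(r,t(r))$. The other two are instances of \eqref{eq:envelope}.
The sum of the three lines is the hypothesis of
Lemma~\ref{lem:constant}, with $h=t+u_0-u_1$ and $F(q)=A_q+B_q$. So $h$
is constant. After adding this constant to $v_1$, which does not change
$D_{v_1}$, we have
\begin{equation}\label{eq:threshold}
u_1(q)-t(q)=u_0(q)\qquad\text{for all }q.
\end{equation}

\medskip\noindent\textit{Step 3: joining the two valuations.}
For $A\subseteq Y$, set $v(A)=v_0(A)$ and $v(A\cup\{x\})=v_1(A)$. Then
\[
u_v(q,s)=\max\{u_0(q),\,u_1(q)-s\}.
\]
Let $C\in D(q,s)$. If $x\notin C$, then $C\in D_0(q)$, so $C$ has payoff
$u_0(q)$; and the law of demand, applied to $C$ and the first package in
\eqref{eq:tie}, gives $s\geq t(q)$. If $x\in C$, then
$C\setminus\{x\}\in D_1(q)$, so $C$ has payoff $u_1(q)-s$; and the law
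of demand, applied to $C$ and the second package in \eqref{eq:tie},
gives $s\leq t(q)$. In both cases \eqref{eq:threshold} shows that $C$
attains the maximum, so $C\in D_v(q,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Lemma~\ref{lem:necessity}. Conversely, let $D$ be an upper
hemicontinuous demand function that obeys the law of demand. If
$y\in A\in D(p)$, then comparison with $\os\in D(\bar p)$ gives
\[
p_y\leq\ip{p,A}\leq\ip{\bar p,A}\leq\ip{\bar p,X}.
\]
Thus \eqref{eq:bound} holds with $M=\ip{\bar p,X}$.
Lemma~\ref{lem:induction} provides a valuation, and
Lemma~\ref{lem:exact} shows that it rationalizes $D$.
\end{proof}

\section{Proofs of Corollary~\ref{cor:concave} and
Theorem~\ref{thm:identify}}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Let $v$ rationalize $D$. For $z\in\R^X_+$, take the usual conjugate
\[
g(z)=\inf\{u_v(p)+\ip{p,z}:p\in\R^X_{++}\}.
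\]
This is an infimum of nondecreasing affine functions, each bounded below
by $v(\os)$ on $\R^X_+$. So $g$ is finite, nondecreasing and concave.
The valuation $w(A)=g(1_A)$ satisfies
\[
v(A)-\ip{p,A}\leq w(A)-\ip{p,A}\leq u_v(p)
\]
for all $A$ and all $p\in\R^X_{++}$, with equalities when $A\in D(p)$.
Hence $D(p)\subseteq D_w(p)$, and $w$ rationalizes $D$ by
Lemmas~\ref{lem:necessity} and~\ref{lem:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identify}]
For existence, subtract $g(0)$ from the valuation in
Corollary~\ref{cor:concave}. For uniqueness, let $v$ and $w$ be monotone
valuations that rationalize $D$ and vanish at $\os$. Choose
$F(p)\in D(p)$ for each $p$. By \eqref{eq:envelope},
\[
u_v(q)-u_v(r)\leq\ip{r-q,F(q)},\qquad
u_w(r)-u_w(q)\leq\ip{r-q,-F(r)}.
\]
Adding these and using Lemma~\ref{lem:constant}, we find that $u_v-u_w$
is constant on $\R^X_{++}$. The constant is zero, because both functions
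vanish at $\bar p$. Now fix $A$, and give its items the price $\ep$ and
all other items the price $1/\ep$. As $\ep\downarrow0$, the value of
$u_v$ at these prices tends to $\max_{B\subseteq A}v(B)=v(A)$, and
likewise that of $u_w$ tends to $w(A)$. So $v=w$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Archer and Kleinberg(2008)]{archer}
\textsc{Archer, A. and R.~Kleinberg} (2008): ``Truthful germs are
contagious: a local-to-global characterization of truthfulness,'' in
\emph{Proceedings of the 9th ACM Conference on Electronic Commerce},
21--30.

\bibitem[Ashlagi et~al.(2010)]{ashlagi}
\textsc{Ashlagi, I., M.~Braverman, A.~Hassidim, and D.~Monderer} (2010):
``Monotonicity and implementability,'' \emph{Econometrica}, 78,
1749--1772.

\bibitem[Chambers and Echenique(2018)]{CE}
\textsc{Chambers, C.~P. and F.~Echenique} (2018): ``A characterization
of combinatorial demand,'' \emph{Mathematics of Operations Research},
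43, 222--227. Posted on arXiv in May 2016.

\bibitem[Christodoulou et~al.(2023)]{CKK}
\textsc{Christodoulou, G., E.~Koutsoupias, and A.~Kov\'acs} (2023): ``A
proof of the Nisan--Ronen conjecture,'' arXiv:2301.11905.

\bibitem[Frongillo and Kash(2012)]{frongillo}
\textsc{Frongillo, R.~M. and I.~A. Kash} (2012): ``General truthfulness
characterizations via convex analysis,'' arXiv:1211.3043, revised
version.

\bibitem[Gui et~al.(2004)]{gui}
\textsc{Gui, H., R.~M\"uller, and R.~V. Vohra} (2004): ``Dominant
strategy mechanisms with multidimensional types,'' working paper,
Northwestern University.

\bibitem[Krishna and Maenner(2001)]{krishna}
\textsc{Krishna, V. and E.~Maenner} (2001): ``Convex potentials with an
application to mechanism design,'' \emph{Econometrica}, 69, 1113--1119.

\bibitem[Kushnir and Lokutsievskiy(2021)]{kushnir}
\textsc{Kushnir, A.~I. and L.~V. Lokutsievskiy} (2021): ``When is a
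monotone function cyclically monotone?'' \emph{Theoretical Economics},
16, 853--879.

\bibitem[Lavi et~al.(2003)]{lavi}
\textsc{Lavi, R., A.~Mu'alem, and N.~Nisan} (2003): ``Towards a
characterization of truthful combinatorial auctions,'' in
\emph{Proceedings of the 44th IEEE Symposium on Foundations of Computer
Science}, 574--583.

\bibitem[Myerson(1981)]{myerson}
\textsc{Myerson, R.~B.} (1981): ``Optimal auction design,''
\emph{Mathematics of Operations Research}, 6, 58--73.

\bibitem[Nisan and Ronen(2001)]{nisan}
\textsc{Nisan, N. and A.~Ronen} (2001): ``Algorithmic mechanism
design,'' \emph{Games and Economic Behavior}, 35, 166--196.

\bibitem[Rochet(1987)]{rochet}
\textsc{Rochet, J.-C.} (1987): ``A necessary and sufficient condition
for rationalizability in a quasi-linear context,'' \emph{Journal of
Mathematical Economics}, 16, 191--200.

\bibitem[Rockafellar(1970)]{rockafellar}
\textsc{Rockafellar, R.~T.} (1970): \emph{Convex Analysis}, Princeton
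University Press.

\bibitem[Saks and Yu(2005)]{saks}
\textsc{Saks, M. and L.~Yu} (2005): ``Weak monotonicity suffices for
truthfulness on convex domains,'' in \emph{Proceedings of the 6th ACM
Conference on Electronic Commerce}, 286--293.

\bibitem[Vohra(2011)]{vohra}
\textsc{Vohra, R.~V.} (2011): \emph{Mechanism Design: A Linear
Programming Approach}, Cambridge University Press.

\end{thebibliography}

\end{document}
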